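# Minimax density estimation under strong mixing with fixed and renewal sampling instants

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal density of a stationary continuous-time $\mathbb R^d$-valued process is estimated from $n$ samples, uniformly on $\mathbb R^d$. The density is $s$-Hölder, and the bivariate densities are bounded only on average over the lag. The strong mixing coefficients lie below an envelope $a$ for which $(1+\tau)^\varepsilon a(\tau)$ is nonincreasing for some $\varepsilon>0$. Consider any nonrandom instants that span a time $O(n)$ and of which a fixed proportion are well separated. We show that the rate for independent data is attainable if and only if $\int_0^\infty\tau a(\tau)\,d\tau<\infty$. For $s<d$ we determine the minimax rate, logarithms included, for every such envelope, both for these designs and for renewal sampling with gaps of finite mean. In particular, for $s<d$ and mixing of order $\tau^{-\kappa}$ with $\kappa<2$, conditioning on Poisson sampling instants raises the minimax risk by a power of $n$.

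*AMS classifications:* Primary 62G07; secondary 62C20, 60G10

*Keywords:* Strong mixing; Density estimation; Minimax lower bound; Sampling design; Aliasing

## 1. Introduction

Let $X=\{X(t),\,t\in\mathbb R\}$ be a strictly stationary $\mathbb R^d$-valued process with marginal density $f$. It is observed at instants $0\le t_1<\dots<t_n$ chosen independently of $X$. We ask how well $f$ can be recovered in the supremum norm on $\mathbb R^d$, and how much is lost when the instants are not random. The usual estimator, with kernel $K$ and bandwidth $b$, is

$$f_n(x)=(nb^d)^{-1}\sum_{k=1}^nK\big((x-X(t_k))/b\big).\tag{1.1}$$

Our lower bounds apply to every function of the instants and the observed values.

Masry (1983) analysed (1.1) for instants forming a renewal process. In that model Wu (1997) obtained, for Lipschitz $f$, the almost sure uniform rate $(n^{-1}\log n)^{1/(d+2)}$, which is optimal for independent data (Stone, 1983). Two of Wu's hypotheses are our starting point. His Assumption 3 requires $\int(1+\tau)\alpha(\tau)^\rho\,d\tau<\infty$ for some $\rho<1$, where $\alpha$ is defined below. His Assumption 5 bounds the density of $(X(0),X(\tau))$ only after averaging over $\tau$ against the density of the sampling gaps. Random instants perform this averaging. At fixed instants the bivariate densities may be arbitrarily large, and the argument is not available.

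Later results for equally spaced data, such as those of Blanke and Pumo (2003) and Hansen (2008), bound the bivariate densities at individual lags. Lejeune (2007) treated piecewise linear estimators under renewal, jittered and periodic sampling. Brandes et al. (2023) showed that renewal samples inherit strong mixing. Deb and Mukherjee (2024) found that rates for independent data can survive nonsummable $\beta$-mixing. Lovas and Tukora (2026) bounded the uniform error of a median of kernel estimators for strongly mixing sequences. We are not aware of earlier minimax rates under an averaged bivariate bound that depend on the mixing rate or on the instants.

**Definition 1.1.** The mixing coefficient of two $\sigma$-fields $\mathscr A,\mathscr B$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathscr A$ and $B\in\mathscr B$. We write $\alpha(\tau)$ for the coefficient of $\sigma(X(t),t\le0)$ and $\sigma(X(t),t\ge\tau)$.

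We work in the class of Section 2, where $f$ is $s$-Hölder, the averaged bivariate bound holds, and $\alpha$ lies below an envelope $a$ that decays regularly and at least polynomially. Theorem 3.1 concerns nonrandom designs that are regular in the sense of Section 2. It shows that Wu's integral condition, taken with $\rho=1$ and applied to $a$, is necessary and sufficient for the rate of independent data. For $s<d$ it also gives the exact rate when the integral diverges.

Theorem 3.2 makes the comparison with renewal sampling. If the gap law fails Cramér's condition, the same conclusions hold. If it satisfies that condition and $s<d$, the criterion becomes $a(\tau)=O(\tau^{-2s/d})$. For instance, take Lipschitz densities in the plane and $a(\tau)=(1+\tau)^{-1}$. Poisson sampling then has minimax rate $(n^{-1}\log n)^{1/4}$. Almost every realization of the same instants, regarded as a fixed design, has minimax rate $(n^{-1}\log n)^{1/5}$.

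The upper bound for fixed instants writes the covariance at a single lag as a covariance of Hilbert space valued variables, whose norms the averaged bound does control. The lower bound superposes rare oscillating episodes of many lengths. That random sampling defeats aliasing is an idea of Shapiro and Silverman (1960), from spectral analysis. Robins and Ritov (1997) showed, in a different problem, that conditioning on an ancillary design can be costly.

Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the particular process in the class. We write $u_n\asymp v_n$ if $cv_n\le u_n\le Cv_n$. Inequalities involving $n$ are meant for large $n$.

## 2. Assumptions and preliminaries

All processes are measurable and continuous in probability. Fix $d\ge1$, $s>0$ and $M\ge M_0$, where $M_0$ is a sufficiently large constant depending on $d$ and $s$. Fix also a continuous function $a:[0,\infty)\to(0,1]$ such that $(1+\tau)^\varepsilon a(\tau)$ is nonincreasing for some $\varepsilon\in(0,1]$.

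**Assumption 1.** The density $f$ and its partial derivatives up to order $\lceil s\rceil-1$ are bounded by $M$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

**Assumption 2.** $\alpha(\tau)\le a(\tau)$ for $\tau\ge1$.

**Assumption 3.** For $\tau>0$ the pair $(X(0),X(\tau))$ has a density $f(x,y;\tau)$, and

$$\int_v^{v+1}f(x,y;\tau)\,d\tau\le M\qquad\text{for all }x,y\text{ and all }v\ge0.$$

Up to the value of the constant, Assumption 3 is Assumption 5 of Wu (1997) for exponential gaps. No tail condition is placed on $f$. Let $\mathscr P$ be the class of processes satisfying Assumptions 1–3. For a given sampling scheme put

$$R_n=\inf_{\hat f}\ \sup_{X\in\mathscr P}E\sup_{x\in\mathbb R^d}|\hat f(x)-f(x)|,$$

where $\hat f$ ranges over all estimators based on $(t_k,X(t_k))_{k\le n}$.

Call a set of instants *separated* if distinct points differ by at least 2. We consider two kinds of scheme.

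* A *regular design* consists of nonrandom instants, which may depend on $n$. For some constant $\mu$ and all large $n$, it has $t_n\le\mu n$ and contains a separated subset of at least $n/\mu$ points. Periodic sampling is an example.
* A *renewal scheme* has $t_0=0$ and i.i.d. gaps $t_k-t_{k-1}>0$ of finite mean. With $\phi(u)=Ee^{\mathrm iut_1}$, *Cramér's condition* is $\limsup_{u\to\infty}|\phi(u)|<1$. It holds if the gaps have a density and fails if they are discrete.

Denote

$$m=\frac n{\log n},\qquad\psi_n=m^{-s/(d+2s)},\qquad V(L)=\Big(1+\int_0^L\tau a(\tau)\,d\tau\Big)^{1/2}.$$

Thus $\psi_n$ is the rate for independent data. Since $V(L)^2/L^2=L^{-2}+\int_0^1u\,a(Lu)\,du$, the ratio $V(L)/L$ decreases strictly from $\infty$ to $0$. For $L\ge1$ and $j\ge0$,

$$a(L)\le2V(L)^2/L^2\le CL^{-\varepsilon},\qquad a(2^jL)\le2^{1-j\varepsilon}a(L).\tag{2.1}$$

Let $(L_n,r_n)$ be the unique positive solution of

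$$r_n=V(L_n)/L_n,\qquad L_n=m\,r_n^{1+d/s}.\tag{2.2}$$

It follows that

$$r_n=\psi_nV(L_n)^{s/(d+2s)}\ge\psi_n,\qquad L_n\ge m^{s/(d+2s)}.\tag{2.3}$$

Define also $\tilde L_n$ and $\tilde r_n$ by

$$\tilde L_n=m\,a(\tilde L_n),\qquad\tilde r_n=\max\{\psi_n,\ a(\tilde L_n)^{1/2}\}.\tag{2.4}$$

Then $\tilde L_n\le m^{1/(1+\varepsilon)}$. Together with (2.1) and (2.3), this shows that $r_n$ and $\tilde r_n$ lie between $n^{-1}$ and $n^{-c}$.

The lemmas below are proved in Appendix A. The first is essentially due to Dehling and Philipp (1982) and Merlevède et al. (1997). It extends an inequality of Rio (1993).

**Lemma 2.1.** *Let $U,W$ be random elements of real $\ell^2$, measurable with respect to $\sigma$-fields whose mixing coefficient is at most $\alpha\in(0,1]$. Suppose $\|U\|^2$ and $\|W\|^2$ are stochastically dominated by $Y$, where $EY^2<\infty$. Let $Q(u)=\inf\{y\ge0:P(Y>y)\le u\}$. Then*

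$$\Big|\sum_i\operatorname{cov}(U_i,W_i)\Big|\le13\int_0^\alpha Q(u)\,du\le13\,\alpha^{1/2}\|Y\|_2.$$

In the next two lemmas $X\in\mathscr P$, and $h$ is a Borel function with $|h|\le1_B$, where $B$ has Lebesgue measure $p\in(0,\infty)$. For a finite set $T$ of instants put

$$S(T)=\sum_{t\in T}\{h(X(t))-Eh(X(0))\}.$$

The constants depend only on $M$, $a$ and, in Lemma 2.3, the gap law.

**Lemma 2.2.** *Let $T$ be nonrandom and separated. Then*

(i) $\operatorname{var}S(T)\le C|T|\,p\,V(|T|)$;

(ii) $P(|S(T)|>2L)\le C|T|\,p\,V(L)/L^2$ *for every $L\ge1$.*

Part (ii) is the bound that Chebyshev's inequality would give if dependence at lags beyond $L$ could be ignored.

**Lemma 2.3.** (i) *Under a renewal scheme, $\{X(t_k)\}$ is stationary and its mixing coefficient at lag $g$ is at most $E\alpha(t_g)$.*

(ii) *Under Cramér's condition, for integers $1\le g\le\ell$ and all $y>0$,*

$$P\big(|S(\{t_1,\dots,t_\ell\})|>y\big)\le C\ell(p+gp^2)/y^2+C(\ell/g)E\alpha(t_g).$$

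Our estimator combines the median of kernel estimators (Humbert et al., 2022) with repeated medians (Rousseeuw and Bassett, 1990). Let $K$ be bounded and supported in $[-\frac12,\frac12]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. The bias of (1.1) is then at most $Cb^s$.

Suppose we are given $n'\le n$ observations in time order, an integer $D$ and a number $r\in(0,1)$. Put $b=r^{1/s}$, and let $k$ be the least odd integer with $2^k\ge r^{-1/4}$.

1. Form $2\cdot3^Dk$ consecutive groups of $\ell=\lfloor n'/(2\cdot3^Dk)\rfloor$ observations, and keep every second group. Compute (1.1) from each kept group, obtaining $f^{(1)},\dots,f^{(3^Dk)}$.
2. Take pointwise medians of consecutive batches of $k$ of these. This gives $3^D$ functions of *level* 0.
3. Take medians of consecutive triples of level $j$ to form level $j+1$, until one function of level $D$ remains.
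4. Let $\hat f(x)$ be the value of this function at the point of $\eta\mathbb Z^d$ nearest to $x$, truncated to $[0,M]$, where $\eta=b^{\max(1,s)}$.

**Lemma 2.4.** *Let $n^{-1}\le r\le n^{-c_*}$ with $c_*>0$. There is an integer $D=D(d,s,c_*)$ with the following property. Suppose that, for some constant $A$,*

(i) *$P(|f^{(i)}(x)-f(x)|>Ar)\le2^{-16}$ for all $i$ and $x$;*

(ii) *for every $i$, the observed values in the first $i$ kept groups and those in the remaining kept groups have mixing coefficient at most $2r^2$.*

*Then $P(\|\hat f-f\|_\infty>Cr)\le Cr^{5/4}$, and hence $E\|\hat f-f\|_\infty\le Cr$.*

All our lower bounds come from one construction.

**Lemma 2.5.** *Let $0<b\le1$, and let $J$ be an integer with $16\le J\le\lfloor1/b\rfloor^d$. Let finitely many quadruples $(\ell_i,\pi_i,q_i,\delta_i)$ of positive numbers satisfy*

(a) $Jq_i\le1$, $\delta_i\le1$ *and* $\sum\pi_i\le1$;

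(b) $3\sum_{i:\ell_i>\tau}\pi_i\le a(\tau)$ *for all* $\tau\ge1$;

(c) $\sum\pi_iq_i^2\le b^{2d}/4$;

(d) $H\equiv b^{-d}\sum\pi_iq_i\delta_i\le b^s$.

*Put*

$$I_1=n\sum\pi_iq_i\delta_i^2,\quad I_2=\sum\Big(1+\frac{Et_n}{\ell_i}\Big)\pi_i\delta_i^2,\quad I_3=2\sum\Big(1+\frac{Et_n}{\ell_i}\Big)\pi_iq_i\delta_i^2.$$

*If $\min(I_1,I_2)\le\frac14\log J$, then $R_n\ge H/7$. For nonrandom instants, and for renewal schemes that fail Cramér's condition, the same conclusion holds if $I_3\le\frac14\log J$.*

## 3. Minimax uniform rates of convergence

**Theorem 3.1.** *For the class $\mathscr P$ and any regular design, the following hold.*

(i) $R_n\le Cr_n$.

(ii) *If $s<d$, then $R_n\asymp r_n$.*

(iii) *For all $s$ and $d$, $R_n\asymp\psi_n$ if $\int_0^\infty\tau a(\tau)\,d\tau<\infty$, and $R_n/\psi_n\to\infty$ otherwise.*

**Proof.** Apply the estimator with $r=r_n$ to a separated subset of $\lceil n/\mu\rceil$ instants. Then $\ell\asymp m$ and $L_n=mb^dr_n=o(\ell)$. Use Lemma 2.2(ii) with $h=K((x-\cdot)/b)/\|K\|_\infty$, $p=b^d$ and $L=AL_n$, where $A\ge1$. Since $V(L)/L\le r_n$,

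$$P\Big(|f^{(i)}(x)-Ef^{(i)}(x)|>\frac{2\|K\|_\infty AL_n}{\ell b^d}\Big)\le\frac{C\ell b^dr_n}{AL_n}\le\frac CA.$$

The threshold on the left is at most $CAr_n$, and the bias is at most $Cr_n$. Taking $A$ large gives condition (i) of Lemma 2.4. The kept groups are more than $L_n$ apart in time, and $a(L_n)\le2r_n^2$ by (2.1), which gives condition (ii). This proves part (i). The constant depends on the design only through the proportion of separated instants.

We prove the lower bounds for any scheme that has $Et_n\le\mu n$ and for which $I_3$ may be used in Lemma 2.5. Fix $\gamma\in(0,d)$ and $c_*>0$. Suppose that $b\le n^{-c_*}$ and $L\in[1,n]$, which may depend on $n$, satisfy

$$mb^{d+2s}=V(L),\qquad b^s\le V(L)/L,\qquad b^{d-\gamma}L/V(L)\to0.\tag{3.1}$$

We claim that

$$R_n\ge c\,b^s,\qquad\text{with }c\text{ depending only on }a,\mu,\gamma,c_*.\tag{3.2}$$

For integers $0\le i\le\log_2L$, take $\ell_i=2^i$ and $\pi_i=c_1a(\ell_i)$. By (2.1), a small $c_1$ depending only on $\varepsilon$ gives (b) and $\sum\pi_i\le1$. Put $w=(\sum\pi_i\ell_i^2)^{1/2}$. Comparing the sum with an integral shows that $w\asymp V(L)$, with constants depending only on $a$. Set

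$$q_i=\frac{b^d\ell_i}{2w},\qquad\delta_i=\frac{c_2b^s\ell_i}{w},\qquad J=\lfloor b^{-\gamma}\rfloor.$$

Then (c) holds with equality and $H=c_2b^s/2$. For small $c_2$, condition (d) holds and (a) follows from the last two relations in (3.1). As $\ell_i\le n$,

$$I_3\le2(1+\mu)n\sum\frac{\pi_iq_i\delta_i^2}{\ell_i}=(1+\mu)c_2^2\,\frac{nb^{d+2s}}w\le Cc_2^2\log n.$$

This is at most $\frac14\log J$ when $c_2$ is small, which proves (3.2).

For part (ii), take $L=L_n$, $b^s=r_n$ and $\gamma=(d-s)/2$. Then (3.1) follows from (2.2).

For part (iii), fix $L\ge1$ and take $b=(V(L)/m)^{1/(d+2s)}$, $\gamma=d/2$ and $c_*=1/(2d+4s)$. By (3.2),

$$\liminf R_n/\psi_n\ge c\,V(L)^{s/(d+2s)},$$

with $c$ independent of $L$. If the integral diverges, let $L\to\infty$. If it converges, then $r_n\asymp\psi_n$ by (2.3), and part (i) gives the matching upper bound. ∎

**Theorem 3.2.** *For the class $\mathscr P$ and any renewal scheme, the following hold.*

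(i) *Almost every realization of the instants is a regular design. Theorem 3.1 therefore describes the minimax risk computed conditionally on the instants.*

(ii) *If Cramér's condition fails, all conclusions of Theorem 3.1 also hold for the unconditional risk $R_n$.*

(iii) *If Cramér's condition holds, then $c\psi_n\le R_n\le C\tilde r_n$. If moreover $s<d$, then $R_n\asymp\tilde r_n$, and $R_n\asymp\psi_n$ if and only if $a(\tau)=O(\tau^{-2s/d})$.*

**Proof.** Choose $j$ with $P(t_j\ge2)>0$, and divide the gaps into runs of $j$. The right endpoints of the runs of total length at least 2 form a separated set. By Hoeffding's inequality there is $c_3>0$ such that, outside an event of probability $Ce^{-c_3n}$, at least $c_3n$ of $t_1,\dots,t_n$ are such endpoints. In particular,

$$E\alpha(t_g)\le a(c_3g)+Ce^{-c_3g}\qquad(g\ge1/c_3).\tag{3.3}$$

Part (i) follows from the Borel–Cantelli lemma and the law of large numbers. For the upper bound in part (ii), condition on the instants, and use the estimate $0$ on the exceptional event. The lower bounds in part (ii) were proved with (3.2).

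For part (iii), apply the estimator to all observations with $r=\tilde r_n$. Then $\ell\asymp m$ and

$$mr^2\ge\max\{\tilde L_n,\ b^{-d},\ m^{d/(d+2s)}\}.$$

Use Lemma 2.3(ii) with the same $h$ as before, $g=\lceil Amr^2\rceil$ and $y=Amb^dr$, where $A\ge\max(1,1/c_3)$. The first term of the bound is at most $C/A$. By (3.3) and (2.4), the second is at most

$$Cm\,a(\tilde L_n)/(A\tilde L_n)+o(1)=C/A+o(1).$$

Since $y/(\ell b^d)\le CAr$, condition (i) of Lemma 2.4 follows on taking $A$ large. Condition (ii) follows from Lemma 2.3(i) and (3.3), because $\tilde L_n=o(\ell)$. Hence $R_n\le C\tilde r_n$.

For the lower bounds we use Lemma 2.5 twice, each time with a single quadruple and a small constant $c_2$. First take

$$b^s=\psi_n,\qquad J=\lfloor b^{-d/2}\rfloor,\qquad(\ell_1,\pi_1,q_1,\delta_1)=(1,\ 1,\ b^d/2,\ c_2b^s).$$

Then $H=c_2\psi_n/2$ and $I_1=\frac12c_2^2\log n$, so $R_n\ge c\psi_n$. If $s<d$, take next

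$$b^{2s}=a(\tilde L_n),\qquad J=\lfloor b^{-(d-s)/2}\rfloor,\qquad(\ell_1,\pi_1,q_1,\delta_1)=(\tilde L_n,\ b^{2s}/3,\ b^{d-s}/2,\ c_2).$$

Then $H=c_2b^s/6$ and $\log J\ge c\log n$, while $I_2\le Cc_2^2\log n$ by (2.4). Hence $R_n\ge c\tilde r_n$.

Finally, (2.4) shows that $\tilde r_n=O(\psi_n)$ if and only if $a(\tilde L_n)=O(\tilde L_n^{-2s/d})$. This is equivalent to the stated condition, because $a$ is monotone, $\tilde L_n\uparrow\infty$ and $\tilde L_{n+1}\le2\tilde L_n$. ∎

**Remark 3.1.** When the instants are initial segments of one sequence, the upper rates also hold almost surely. Compute the estimator from the first $2^{\lfloor\log_2n\rfloor}$ observations. The exceptional probabilities are summable along powers of two. The rates change by a bounded factor, by (2.3), (2.4) and the monotonicity of $L_n$ and $\tilde L_n$.

**Remark 3.2.** The estimator uses knowledge of the class $\mathscr P$, and we do not claim that (1.1) itself attains these rates. The least favourable processes depend on $n$ and, for a fixed design, on the instants. For $s\ge d$ we do not determine the exact order of $R_n$ when it exceeds $\psi_n$.

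**Example 3.1.** Let the gaps be exponential, let $s<d$, and let $a(\tau)\asymp\tau^{-\kappa}$ as $\tau\to\infty$, with $\kappa>0$. Then $V(L)$ is of order $1$, $(\log L)^{1/2}$ or $L^{1-\kappa/2}$, according as $\kappa>2$, $\kappa=2$ or $\kappa<2$. In the first two cases $r_n$ is read from (2.3), since $\log L_n\asymp\log n$. In the third, (2.2) gives $r_n^{-2/\kappa}\asymp mr_n^{1+d/s}$. Also $\tilde L_n\asymp m^{1/(\kappa+1)}$. Theorems 3.1 and 3.2 now give the following result.

**Proposition 3.1.** *Let $s<d$ and $a(\tau)\asymp\tau^{-\kappa}$. Under Poisson sampling, the minimax risk over $\mathscr P$ satisfies*

$$R_n\asymp\Big(\frac{\log n}n\Big)^{\min\{s/(d+2s),\ \kappa/(2\kappa+2)\}}.$$

*For every regular design, including almost every realization of the Poisson instants,*

$$R_n\asymp\begin{cases}(n^{-1}\log n)^{s/(d+2s)},&\kappa>2,\\[2pt] \big(n^{-1}(\log n)^{3/2}\big)^{s/(d+2s)},&\kappa=2,\\[2pt] (n^{-1}\log n)^{s/(d+s+2s/\kappa)},&\kappa<2.\end{cases}$$

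Take $s=1$ and $d\ge2$. Proposition 3.1 of Wu (1997) treats (1.1) under tail conditions, and its range of bandwidths is nonempty only if $\kappa>(d+1)(2d+7)/2$. When the estimator is free, the rate $(n^{-1}\log n)^{1/(d+2)}$ is attainable exactly for $\kappa\ge2/d$ with Poisson instants, and exactly for $\kappa>2$ with a regular design.

## Appendix A

We use two standard facts. First, for bounded Borel $h$, the map $t\mapsto h(X(t))$ is continuous in mean square. This follows from stationarity on approximating $h$ in $L^2(f(x)\,dx)$ by bounded continuous functions. Second, for any real random variable $S$ and any $L>0$,

$$P(|S|>2L)\le L\int_{-1/L}^{1/L}(1-Ee^{\mathrm i\theta S})\,d\theta\le2\sup_{|\theta|\le1/L}|1-Ee^{\mathrm i\theta S}|.\tag{A.1}$$

**Proof of Lemma 2.1.** Write $\Gamma(U,W)=\sum_i\operatorname{cov}(U_i,W_i)$. Suppose first that $\|U\|^2,\|W\|^2\le y$. By approximation, assume $U=\sum u_j1_{A_j}$ and $W=\sum w_k1_{B_k}$ for finite partitions. Then

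$$\Gamma(U,W)=\sum c_{jk}\langle u_j,w_k\rangle,\qquad c_{jk}=\operatorname{cov}(1_{A_j},1_{B_k}).$$

For all signs $e_j,e_k'$ we have $|\sum c_{jk}e_je'_k|\le4\alpha$. Grothendieck's inequality states that replacing the products of signs by inner products of vectors in the unit ball of a real Hilbert space multiplies such a bound by at most an absolute constant. That constant is less than 2 (Krivine, 1979). Hence $|\Gamma(U,W)|\le8\alpha y$.

In general let $y=Q(\alpha)$ and $I=\int_0^\alpha Q$, so that $\alpha y\le I$. Write $U=U'+U''$ with $U''=U1\{\|U\|^2>y\}$, and split $W$ in the same way. Then $E\|U''\|^2,E\|W''\|^2\le I$, and

$$|\Gamma(U',W')|\le8I,\qquad|\Gamma(U'',W')|\le2y^{1/2}E\|U''\|\le2I,\qquad|\Gamma(U'',W'')|\le I.$$

The term $\Gamma(U',W'')$ is symmetric to the second. Adding gives the first inequality of the lemma, and the Cauchy–Schwarz inequality gives the second. ∎

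**Proof of Lemma 2.2.** Let $Y(t)=N^{-1}\sum_{i=1}^N1_B(X(t+i/N))$. By mean square continuity and Assumption 3,

$$\lim_{N\to\infty}EY(0)^2=\int_0^1\!\!\int_0^1P(X(u)\in B,\ X(v)\in B)\,du\,dv\le2Mp^2.$$

Fix $N$ so large that

$$\|Y(t)\|_2\le(3M)^{1/2}p.\tag{A.2}$$

(i) Let $t<t'$ be $k$ places apart in $T$. For $1\le i\le N$ put

$$U_i=N^{-1/2}h(X(t+i/N)),\qquad W_i=N^{-1/2}h(X(t'+i/N)).$$

By stationarity, $\sum_i\operatorname{cov}(U_i,W_i)=\operatorname{cov}\{h(X(t)),h(X(t'))\}$. Moreover $\|U\|^2\le Y(t)$ and $\|W\|^2\le Y(t')$, and the two vectors are at least $2k-1\ge k$ apart in time. By Lemma 2.1, with $Q$ the quantile function of $Y(0)$,

$$|\operatorname{cov}\{h(X(t)),h(X(t'))\}|\le13\int_0^{a(k)}Q(u)\,du.$$

Let $\nu(u)=\#\{1\le k<|T|:a(k)>u\}$. Then

$$\int_0^1\nu(u)^2\,du=\sum_{k<|T|}(2k-1)a(k)\le2V(|T|)^2.$$

By the Cauchy–Schwarz inequality and (A.2),

$$\operatorname{var}S(T)\le|T|\Big(Mp+26\int_0^1\nu Q\Big)\le C|T|\,p\,V(|T|).$$

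(ii) We adapt to characteristic functions the doubling argument that Ibragimov (1975) used for variances. Fix $|\theta|\le1/L$, and put $\zeta(S)=|1-Ee^{\mathrm i\theta S}|^{1/2}$. We have $E|1-e^{\mathrm i\theta S}|^2\le2\zeta(S)^2$. The identity $1-zz'=(1-z)+(1-z')-(1-z)(1-z')$ therefore gives, for any $S$ and $S'$,

$$\zeta(S+S')\le\zeta(S)+\zeta(S').\tag{A.3}$$

Let $\Theta=pV(L)/L^2$. By (A.1) it suffices to prove

$$\zeta(S(T))^2\le C|T|\Theta.\tag{A.4}$$

For $|T|\le L$ this follows from part (i), since $\zeta(S(T))^2\le\frac12\theta^2\operatorname{var}S(T)$.

Put $\ell_k=2^k\lfloor L\rfloor$. Let $z_k$ be the supremum of $\zeta(S(T))$ over separated sets with $|T|\le\ell_k$. Take a separated $T$ with $|T|\le\ell_{k+1}$, and let $j=\lfloor k/2\rfloor$. Let $T_1$ consist of its first $\ell_k$ points, $T_0$ of the next $\ell_j$ points, and $T_2$ of the rest, as far as points are available. Then

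$$\zeta(S(T_1)+S(T_2))^2\le2z_k^2+|\Gamma|,\tag{A.5}$$

where $\Gamma=Ee_1e_2-Ee_1Ee_2$ and $e_l=e^{\mathrm i\theta S(T_l)}-1$.

If $T_2$ is empty, then $\Gamma=0$. Otherwise put

$$U_i=N^{-1/2}\big(e^{\mathrm i\theta S(T_1+i/N)}-1\big),\qquad W_i=N^{-1/2}\big(e^{\mathrm i\theta S(T_2+i/N)}-1\big).$$

By stationarity, $\Gamma=\sum_i(EU_iW_i-EU_iEW_i)$. Since $|e^{\mathrm ix}-1|^2\le2|x|$, both $\|U\|^2$ and $\|W\|^2$ are at most

$$\frac2L\sum_{t\in T}\{Y(t)+Mp\}.$$

By (A.2), this variable has $L^2$ norm at most $C\ell_kp/L$. The two vectors are at least $2\ell_j\ge2^jL$ apart in time. Applying Lemma 2.1 to real and imaginary parts, and then (2.1), we get

$$|\Gamma|\le C\,a(2^jL)^{1/2}\ell_kp/L\le C2^{-j\varepsilon/2}\ell_k\Theta.$$

With (A.3) and (A.5), this yields

$$z_{k+1}\le\sqrt2\,z_k+C2^{-j\varepsilon/4}(\ell_k\Theta)^{1/2}+z_j.$$

Thus $y_k=\max_{i\le k}z_i(\ell_i\Theta)^{-1/2}$ satisfies $y_0\le C$ and

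$$y_{k+1}\le(1+2^{-k/4})y_k+C2^{-k\varepsilon/8}.$$

It follows that $\sup_ky_k\le C$. For $|T|>L$, choose $k$ with $\ell_k/2<|T|\le\ell_k$ to obtain (A.4). ∎

**Proof of Lemma 2.3.** (i) This part is known; see Brandes et al. (2023). Stationarity follows by conditioning on the instants. Let $A_1$ be determined by $X(t_k)$, $k\le j$, and $A_2$ by $X(t_k)$, $k\ge j+g$. Given the instants, their covariance is at most $\alpha(t_{j+g}-t_j)$ in absolute value. Their conditional probabilities depend on disjoint sets of gaps and so are independent. Taking expectations gives the bound.

(ii) By Bochner's theorem,

$$\gamma(t)\equiv Eh(X(0))h(X(t))=\int e^{\mathrm iut}\,\nu(du)$$

for a measure $\nu$ of mass at most $Mp$. Let $\bar\gamma(t)=\int_{-1/2}^{1/2}\gamma(t+v)\,dv$. Assumption 3 gives $|\bar\gamma|\le2Mp^2$.

Cramér's condition implies that the gap law is nondegenerate and that $|\phi(u)|<1$ for $u\ne0$. Consequently $1-|\phi(u)|\ge c\min(1,u^2)$, and

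$$\sum_{k\ge1}|E(\gamma-\bar\gamma)(t_k)|\le\int_{u\ne0}\frac{|1-(2/u)\sin(u/2)|}{1-|\phi(u)|}\,\nu(du)\le Cp.$$

A sum of at most $g$ consecutive terms $h(X(t_k))$ therefore has variance at most $C(gp+g^2p^2)$.

Divide the $\ell$ centered terms into consecutive blocks of $g$, the last possibly shorter. There are at most $2\ell/g$ blocks. Let $S'$ be the sum over the odd blocks, or the sum over the even blocks. As in Volkonskii and Rozanov (1959), split off one block at a time from $Ee^{\mathrm i\theta S'}$. By part (i), each step costs at most $16E\alpha(t_g)$. Hence

$$|1-Ee^{\mathrm i\theta S'}|\le C(\ell/g)\{\theta^2(gp+g^2p^2)+E\alpha(t_g)\}.$$

Apply (A.1) to both sums with $L=y/4$. ∎

**Proof of Lemma 2.4.** On each cell of the grid $\eta\mathbb Z^d$, the density $f$ varies by at most $C_1r$. We may assume $A\ge C_1+1$. Call a grid point *bad* for a function if the function differs there from $f$ by more than $Ar$. It suffices to show that, outside an event of probability $Cr^{5/4}$, the function of level $D$ has no bad point.

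A bad point $x$ for a function of level 0 either has $f(x)>Ar$, or lies in the cube of side $b$ centered at some observation. In the first case $f\ge r$ on the cell of $x$. The number of bad points is therefore at most

$$(r\eta^d)^{-1}+n(b/\eta+1)^d\le n^{C_2},$$

with $C_2$ depending only on $d$ and $s$. Put $H_j=n^{C_2}r^{j/2}$, and choose $D>2C_2/c_*$, so that $H_D<1$.

If $x$ is bad at level 0, it is bad for at least $(k+1)/2$ of the underlying kernel estimators. By (i), (ii) and induction, $j$ specified kernel estimators are all bad at $x$ with probability at most $2^{-16j}+4r^2$. Since $r^{-1/4}\le2^k\le4r^{-1/4}$, a function of level 0 is bad at $x$ with probability at most

$$2^k(2^{-8k}+4r^2)\le20r^{7/4}.$$

At every level this probability is then at most $3^D\cdot20r^{7/4}$.

Let $\mathscr B,\mathscr B'$ be the bad sets of two different functions of level $j$. Define vectors indexed by the grid by

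$$U_x=1\{x\in\mathscr B,\ |\mathscr B|\le H_j\},\qquad W_x=1\{x\in\mathscr B',\ |\mathscr B'|\le H_j\}.$$

Their squared norms are at most $H_j$. By Lemma 2.1,

$$E\sum_xU_xW_x\le H_j\sup_xEW_x+26r^2H_j\le Cr^{7/4}H_j.$$

By Markov's inequality, the event that $|\mathscr B|,|\mathscr B'|\le H_j$ and $|\mathscr B\cap\mathscr B'|>H_{j+1}/3$ has probability at most $Cr^{5/4}$. There are boundedly many such events.

The bad set of a median of three functions lies in the union of the three pairwise intersections of their bad sets. If none of the events above occurs, induction shows that every function of level $j$ has at most $H_j$ bad points. At level $D$ there are none. ∎

**Proof of Lemma 2.5.** Fix a smooth compactly supported density $f_0\le\frac12$ that equals $\frac12$ on $[0,1]^d$. Fix a smooth $\chi$ with compact support in $(0,1)^d$, $\int\chi=0$ and $\|\chi\|_\infty=1$. Choose disjoint cubes $C_j=x_j+[0,b)^d\subset[0,1]^d$, $1\le j\le J$, and put $\chi_j(x)=\chi((x-x_j)/b)$.

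Let $\nu=\sum\pi_iq_i$ and $\rho=J\nu$. By (a), (c) and the Cauchy–Schwarz inequality, $\nu\le b^d/2$, and so $\rho\le\frac12$. Define the probability densities

$$f_{j,\pm}=b^{-d}(1_{C_j}\pm\chi_j),\qquad f_*=\frac{f_0-e^{-\rho}\nu b^{-d}\sum_j1_{C_j}}{1-\rho e^{-\rho}}.$$

Note that $0\le f_*\le1$. We construct laws $P_0,P_1,\dots,P_J$ for $X$, using a frequency $\omega\ge1$ to be chosen at the end.

*Episodes.* Independently for each $i$, let episodes of type $i$ start at the points of a Poisson process on $\mathbb R$ with intensity $\pi_i/\ell_i$. An episode of type $i$ starting at $u$ occupies $[u,u+\ell_i)$. It carries a phase $\vartheta$, uniform on $[0,1)$, and signs $\sigma_1,\dots,\sigma_J$. All these marks are independent. Under $P_0$ all signs have mean zero. Under $P_k$, $k\ge1$, the sign $\sigma_k$ of an episode of type $i$ has mean $\delta_i$, and the others have mean zero.

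Say that the episode *points at $j$* at time $t$ if $t\in[u,u+\ell_i)$ and

$$\vartheta+\omega(t-u)\pmod 1\ \in\ [(j-1)q_i,\ jq_i).$$

Suppose that exactly one episode points anywhere at time $t$, and that it points at $j$. Then let $\Sigma(t)=(j,\sigma_j)$, using that episode's sign. In all other cases let $\Sigma(t)=*$. The process $\Sigma$ is stationary.

*Noise.* Take independent two-sided Brownian motions $B_l$, independent of the episodes, and put

$$Z(t)=\sum_{l\ge1}2^{-l}\,1\{B_l(t+4^{-l})>B_l(t)\}.$$

This process is stationary and has uniform marginals. Its values up to time 0 are independent of its values from time 1 on. The $l$th digits at times $0$ and $\tau$ are independent if $4^{-l}\le\tau$. For each other $l$, their joint law is at most twice the product law. Hence $(Z(0),Z(\tau))$ has a density bounded by $\beta(\tau)=\max(1,\tau^{-1/2})$.

For each state $w$ of $\Sigma$, choose a Borel map $F_w:[0,1]\to\mathbb R^d$ that carries the uniform law to the density $f_w$. With $\lambda=b^{-2d}$, define

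$$X(t)=F_{\Sigma(t)}(Z(\lambda t)).$$

This process is stationary and measurable. By Lusin's theorem, it inherits continuity in probability from $(\Sigma,Z)$.

*Verification of Assumption 1.* The number of episodes of type $i$ pointing at $j$ at a given time is Poisson with mean $\pi_iq_i$. These numbers are independent over $i$ and $j$. Under $P_k$, $k\ge1$, the marginal density is therefore

$$(1-\rho e^{-\rho})f_*+e^{-\rho}\Big(\nu b^{-d}\sum_j1_{C_j}+H\chi_k\Big)=f_0+e^{-\rho}H\chi_k.\tag{A.6}$$

Since $H\le b^s$, Assumption 1 holds when $M_0(d,s)$ is large enough.

*Verification of Assumption 2.* Let $\tau\ge1$. The probability that some episode meets both $(-\infty,0]$ and $[\tau,\infty)$ is at most $\sum_{\ell_i>\tau}\pi_i$. Delete all such episodes. The resulting process has independent restrictions to the two half-lines, and it equals $X$ when nothing was deleted. Thus $\alpha(\tau)\le3\sum_{\ell_i>\tau}\pi_i\le a(\tau)$.

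*Verification of Assumption 3.* Conditioning on $\Sigma$ shows that $(X(0),X(\tau))$ has a density. Because every $f_w$ is at most $2b^{-d}$, this density can be chosen so that

$$f(x,y;\tau)\le\beta(\lambda\tau)Ef_{\Sigma(0)}(x)f_{\Sigma(\tau)}(y)\le Ef_{\Sigma(0)}(x)f_{\Sigma(\tau)}(y)+4b^{-2d}\{\beta(\lambda\tau)-1\}.$$

The last term has integral 4 over $\tau>0$.

Let $N_x(t)$ be the number of episodes pointing at $j$ at time $t$ if $x\in C_j$, and let $N_x(t)=0$ if $x$ lies in none of the cubes. Then $f_{\Sigma(t)}(x)\le1+2b^{-d}N_x(t)$ and $EN_x(t)\le b^d/2$. Therefore

$$Ef_{\Sigma(0)}(x)f_{\Sigma(\tau)}(y)\le4+4b^{-2d}\operatorname{cov}\{N_x(0),N_y(\tau)\}.$$

For Poisson counts, the covariance is the expected number of episodes counted in both. In any unit time interval, an episode of type $i$ points at a given index for a total time of at most $\lceil\omega\rceil q_i/\omega\le2q_i$. By (c),

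$$\int_v^{v+1}\operatorname{cov}\{N_x(0),N_y(\tau)\}\,d\tau\le2\sum\pi_iq_i^2\le b^{2d}/2.$$

Altogether $\int_v^{v+1}f(x,y;\tau)\,d\tau\le10$. Taking $M_0\ge10$, we have $X\in\mathscr P$ under each of $P_1,\dots,P_J$, for every $\omega\ge1$.

*Information in the sample.* Say that the sign $\sigma_j$ of an episode is *read* if the episode points at $j$ at one of the sampling instants. The instants, the noise, and the types, starting times and phases of the episodes have the same joint law under every $P_k$. Given these, the data are a function of the finitely many signs that are read.

The Kullback–Leibler divergence of a sign with mean $\delta$ from a fair sign is at most $\delta^2$. The divergence of the law of the data under $P_k$ from its law under $P_0$ is therefore at most $\sum_in_i\delta_i^2$. Here $n_i$ is the expected number of episodes of type $i$ whose sign $\sigma_k$ is read.

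Summing over the instants gives $n_i\le n\pi_iq_i$, so the divergence is at most $I_1$.

Next let $\Delta=\max_{l\le n}\operatorname{dist}(\omega t_l,\mathbb Z)$. If the sign $\sigma_k$ of an episode of type $i$ is read, its start $u$ lies in $(-\ell_i,t_n]$. Moreover $\vartheta-\omega u$ lies, modulo one, within $\Delta$ of an arc of length $q_i$. Hence

$$n_i\le\pi_i\,E\big[(1+t_n/\ell_i)\min(1,\ q_i+2\Delta)\big].\tag{A.7}$$

In particular, the divergence is at most $I_2$.

In the two cases where $I_3$ is allowed, there are frequencies $\omega\ge1$ along which $\Delta\to0$ in probability, with $n$ fixed. For nonrandom instants this is Dirichlet's theorem on simultaneous approximation. If Cramér's condition fails, choose $u_j$ with $u_{j+1}-u_j\ge2\pi$ and $\phi(u_j)\to z$, where $|z|=1$. Then $E|e^{\mathrm iu_jt_1}-z|^2\to0$. For $\omega=(u_{j+1}-u_j)/2\pi$ it follows that $e^{2\pi\mathrm i\omega t_1}\to1$ in probability. The same holds for each of the $n$ gaps, so $\Delta\to0$ in probability.

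In both cases, dominated convergence in (A.7) gives an $\omega$ with $n_i\le2\pi_iq_i(1+Et_n/\ell_i)$ for all $i$ and $k$. The divergence is then at most $I_3$.

*Conclusion.* Under the hypotheses of the lemma, all $J$ divergences are at most $\frac14\log J$. So is the mutual information between the data and an index drawn uniformly from $\{1,\dots,J\}$. By Fano's inequality, any rule for identifying that index errs with probability at least

$$1-\frac{\frac14\log J+\log2}{\log J}\ge\frac12.$$

The densities (A.6) are at mutual distance $e^{-\rho}H$ in the supremum norm. Applying this bound to the rule that picks the density closest to a given estimator, we obtain $R_n\ge e^{-1/2}H/4\ge H/7$. ∎
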